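# Conditional Optimality of Topology Enumeration for $p$-Norm Steiner Trees in Unbounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of a Steiner minimal tree on $N$ points under the $p$-norm, where $p\in(1,\infty)$ is a fixed rational number. The dimension and the number of bits of accuracy are part of the input. For a given topology the problem is to minimize a sum of $p$-norms, which takes polynomial time, so enumerating the topologies costs $N^{O(N)}$ times a polynomial. We prove that for $p\ne2$ this factor cannot be lowered to $N^{o(N)}$ unless FPT = W[1]. For $p=2$, such an improvement would solve Subset Sum on $n$ integers in $2^{o(n)}$ times a polynomial. The hard instances have dimension exponential in $N$ or larger when $p\neq2$, and dimension $N$ when $p=2$. Neither result uses the Exponential Time Hypothesis.

**Key words.** Steiner minimal trees, minimizing a sum of norms, enumeration of topologies, parameterized complexity, lower bounds.

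**AMS subject classifications.** 68Q17, 68Q27, 90C25, 90C35.

## 1 Introduction

Let $N\ge3$ *regular points* in $R^d$ be given, and let $p\in(1,\infty)$ be a fixed rational number. A *topology* is a tree whose leaves are the regular points and whose other vertices, the *Steiner points*, have degree 3. Placing the Steiner points in $R^d$ turns a topology into a *network*, in which edges of length zero are allowed. The length of a Steiner minimal tree is

$$\mathrm{SMT}=\min_T L(T),\qquad L(T)=\min_x\sum_{uv\in T}\|x_u-x_v\|_p. \tag{1.1}$$

To *solve* (1.1) is to compute SMT within $\epsilon$, given rational points and a rational $\epsilon>0$. We write $\mathcal L$ for the binary length of this input.

The inner problem is well understood. Xue and Ye [20] put it in conic form and gave an interior-point algorithm for every $p$, whose number of arithmetic operations is polynomial in $N$, $d$ and the number of bits of accuracy. The outer problem ranges over $(2N-5)!!$ topologies [11], and the exact algorithm of Smith [18] searches them by branch and bound. Enumeration gives the bound $N^{O(N)}\mathcal L^{O(1)}$.

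Related problems suggest that one could do better. In a graph, the dynamic program of Dreyfus and Wagner [7] needs only a factor $3^N$. For a fixed relative error, the theorem of Borchers and Du [3] and a dynamic program over subsets give a factor $2^{O(N)}$ in every dimension.

The known hardness results do not exclude such a bound for (1.1). The Euclidean problem is NP-hard in the plane [10, 17] and APX-hard in high dimension [1]. Bhore, Kisfaludi-Bak, Marx and Odak [2] proved W[1]-hardness when the parameter is a bound on the number of Steiner points. The reductions in [17, 2] are the closest to ours, since they encode numbers in small displacements of a tree. Bounds of the form $N^{\Omega(N)}$ were obtained for several discrete problems by Lokshtanov, Marx and Saurabh [15], from whom we take the idea of storing information in permutations. Their bounds assume the Exponential Time Hypothesis, of which refutations have recently been announced (see [2, Remark 1.6]).

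This leaves the following question: *Is there an algorithm for (1.1) that is essentially faster than solving one convex program for each topology?* We give two reductions as evidence that there is not. Suppose that (1.1) can be solved in time

$$N^{o(N)}\mathcal L^{O(1)}. \tag{1.2}$$

Here $o(N)$ means $N/s(N)$ for a computable, nondecreasing, unbounded function $s$.

- If $p\ne2$, then FPT = W[1] (Corollary 5.1).
- If $p=2$, then Subset Sum on $n$ integers can be solved in $2^{o(n)}$ times a polynomial in its input length (Theorem 6.1). The best bound known to us is $O(2^{0.49n})$ [16].

For $p\ne2$ we encode the $k$-Clique problem on $n$ vertices with only $O(k\log n/\log\log n)$ regular points. The graph is stored in a very large number of coordinates, each given to high precision. We start from a symmetric configuration with many tied topologies, and then split one regular point into two. The cost of the split is a nonlinear function of one dual vector. When $p\ne2$, this function can be programmed to test adjacency.

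The rest of the paper has the following plan. Section 2 recalls the dual of the inner problem. Section 3 studies the symmetric configuration, and section 4 studies the split. Section 5 gives the reduction for $p\ne2$. Section 6 treats $p=2$ by a different construction. Section 7 contains conclusions.

## 2 Conic formulation

Let $1/p+1/q=1$ and $r=\min(p,2)$. Constants, including those in $O(\cdot)$, depend only on $p$. We write $\mathbf 1$ for a vector of ones. The edge at a regular point is called its *leg*.

For $v\ne0$, let $J(v)$ have entries $\mathrm{sign}(v_j)\,(|v_j|/\|v\|_p)^{p-1}$. The moduli of smoothness of $\ell_p$ and of convexity of $\ell_q$ [14, section 1.e] give

$$\|v+x\|_p\le\|v\|_p+\langle J(v),x\rangle+O(\|x\|_p^r/\|v\|_p^{r-1}), \tag{2.1}$$

$$\|g\|_q\le1,\ \ \langle g,v\rangle\ge(1-\epsilon)\|v\|_p\quad\Longrightarrow\quad\|g-J(v)\|_q=O(\epsilon^{1/\max(2,q)}). \tag{2.2}$$

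Orient the edges of $T$. A *dual solution* assigns to each edge a vector $g_e$ with $\|g_e\|_q\le1$, so that the incoming and outgoing sums agree at each Steiner point. If $v_e$ are the edge vectors of a network, then $\sum_e\langle g_e,v_e\rangle$ does not depend on the Steiner points. This is the value of the dual solution. By conic duality [20], the largest value is $L(T)$. For any optimal network and any optimal dual solution,

$$g_e=J(v_e)\quad\text{whenever } v_e\ne0. \tag{2.3}$$

We work in the Turing model. There the ellipsoid method [12] finds a network with topology $T$ and length at most $L(T)+\epsilon$ in polynomial time. Moving the regular points changes SMT by at most the sum of their displacements. We may therefore construct instances with real coordinates and round them at the end.

## 3 Networks on a perturbed simplex

In sections 3–5 we assume $p\neq2$ and fix integers $k\ge2$ and $n\ge16$. Let $m$ be the least integer with $m!\ge n$, so that $m=O(\log n/\log\log n)$. Let

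$$\nu=C_0km,\qquad Z=2^\nu n,$$

where $C_0$ is a large integer constant. A positive number is *tame* if the absolute value of its logarithm is at most $Z^{O(1)}$.

We will fix small parameters $\lambda,\alpha,\eta,\omega,\delta$ in this order. Each is a tame power of $1/2$ that depends only on $p$, $n$ and $k$. The letter $K$ denotes a tame upper bound, which may change from line to line. In Lemmas 3.2 and 3.3 it is independent of $\alpha$ and $\eta$. It is always independent of $\omega$ and $\delta$.

### 3.1 The regular points

Let $L_0$ be the SMT length of the unit vectors $e_0,\dots,e_\nu$.

**Lemma 3.1** *There is a tame $\lambda$ such that every network on $e_0,\dots,e_\nu$ with a leg of length at most $\lambda$ has length at least $L_0+\lambda$.*

**Proof.** Truncating all coordinates to $[0,1]$ lengthens no edge, so assume that the network lies in the unit cube. Let $\theta=c_0/\nu^2$ for a small constant $c_0$, and take $\lambda\le\theta^{2\nu+1}$. There are $2\nu-1$ edges. Hence for some $\tau\in\{\theta,\dots,\theta^{2\nu}\}$ no edge length lies in $(\theta\tau,\tau]$.

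Let the short leg be that of $e_i$. Consider the component of $e_i$ formed by the edges of length at most $\theta\tau$. It contains a Steiner point and no other regular point, so at least two edges leave it. Move the whole component to $e_i$. This adds at most $4\nu^2\theta\tau=4c_0\tau$ to the length. There are now two edge vectors $v,v'$ leaving $e_i$, each of length at least $\tau/2$.

Since $e_i$ is a vertex of the cube, $v$ and $v'$ lie in a common orthant. Thus $\|J(v)+J(v')\|_q\ge2^{1/q}$. Choose a unit vector $x$ with $\langle J(v)+J(v'),x\rangle\ge2^{1/q}$. Attach both edges to $e_i+sx$, and join that point to $e_i$. By (2.1), the length changes by at most

$$s(1-2^{1/q})+O(s^r/\tau^{r-1}).$$

If $s$ is a small constant multiple of $\tau$, this is at most $-c_1\tau$, where $c_1>0$ does not depend on $c_0$. For $c_0\le c_1/8$ the net saving is at least $c_1\tau/2\ge\lambda$. □

Let $D=2\cdot3^{4m}$ and $X=n^2D+1$. For a sequence $\Lambda=(i_1,\dots,i_s)$ of at most $4m$ distinct labels in $\{1,\dots,\nu\}$, define

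$$y(\Lambda,x)=\sum_{a=1}^s x^{3^a}e_{i_a}\in[0,1]^\nu,\qquad x\in\{1/X,2/X,\dots,1\}.$$

Let $Y$ be the set of all these vectors. Then

$$|Y|\le X(\nu+1)^{4m}\le Xm^{4m}2^{O(\nu)}=Z^{O(1)}.$$

The *base instance* has $\nu+1$ ordinary coordinates and one further coordinate for each $y\in Y$. Its regular points are

$$a_0=(e_0;\,0),\qquad a_i=\big(e_i;\ (\eta(1+\alpha y_i))_{y\in Y}\big),\quad i=1,\dots,\nu. \tag{3.1}$$

Every permutation of $a_1,\dots,a_\nu$ is induced by a permutation of coordinates that fixes $a_0$. We regard $a_0$ as the root and orient all edges downward from it.

Let $L^*$ be the SMT length of the base instance. Choose $\eta$ so that $L^*\le L_0+\lambda/2$. Projecting on the ordinary coordinates and using Lemma 3.1, we obtain:

$$\text{a network of length less than } L^*+\lambda/2 \text{ has all legs longer than } \lambda. \tag{3.2}$$

Call $T$ *good* if $L(T)\le L^*+\lambda/4$. For good $T$, (2.3) and (3.2) show that all optimal dual solutions have the same unit vector $g(T)$ on the leg of $a_0$. Let $G_y(T)$ be one half of its coordinate $y$.

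In a network of length at most $L(T)+\epsilon$, the leg $v$ of $a_0$ satisfies $\|v\|_p-\langle g(T),v\rangle\le\epsilon$. By (2.2) and (3.2), we can therefore compute $G_y(T)$ to any tame accuracy in time $Z^{O(1)}$.

### 3.2 The dual vector at the root

The next lemma shows that the numbers $G_y(T)$ record the shape of the tree. Note the factor $p-2$.

**Lemma 3.2** *Let $T$ be good, and let $t_e$ be the edge lengths of an optimal network. There are a vector $f$ and a symmetric matrix $H$, indexed by the leaves $a_1,\dots,a_\nu$, with $1/K\le f_i\le K$ and $|H_{ij}|\le K$, such that for $\alpha\le1/K$ and all $y\in Y$,*

$$\Big|2\eta^{1-p}G_y(T)-\mathbf 1^Tf-\alpha(p-1)f^Ty-\tfrac12\alpha^2(p-1)(p-2)\,y^THy\Big|\le K\alpha^3. \tag{3.3}$$

*For $i\neq j$,*

$$h_{ij}:=-\frac{H_{ij}}{f_if_j}=\sum_{e\text{ above both }i\text{ and }j}\kappa_et_e,\qquad \kappa_e\ge1/K. \tag{3.4}$$

*The quantities $f$, $H$ and $\kappa_e$ depend only on the rooted tree and its edge lengths. The number $G_y(T)$ depends only on this tree, its edge lengths, and the values of $y$ at its leaves.*

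**Proof.** Let $\mathbf 1_e$ be the indicator vector of the leaves below $e$. For $f\in R^\nu$ put $F_e=\mathbf 1_e^Tf$ and

$$\Psi(f)=\frac1q\sum_et_e|F_e|^q.$$

By (3.2), $\Psi$ is strictly convex. Its Legendre transform $\Psi^*$ is homogeneous of degree $p$.

Take coordinate $y$ of an optimal dual solution, and let $\tilde f$ list its values on the legs of $a_1,\dots,a_\nu$. Its value on $e$ is then $\tilde F_e=\mathbf 1_e^T\tilde f$. By (2.3), coordinate $y$ of the edge vector is $t_e\,\mathrm{sign}(\tilde F_e)|\tilde F_e|^{q-1}$. This also holds when $t_e=0$. Summing along the paths from the root gives $\nabla\Psi(\tilde f)=\eta(\mathbf 1+\alpha y)$. Hence

$$2G_y(T)=\eta^{p-1}I(\mathbf 1+\alpha y),\qquad I(z):=\mathbf 1^T\nabla\Psi^*(z).$$

From now on let $f=\nabla\Psi^*(\mathbf 1)$. The sum of $t_e\,\mathrm{sign}(F_e)|F_e|^{q-1}$ along a path from a vertex $v$ down to a leaf does not depend on the leaf. Call it $V_v$. By induction from the leaves, $F_e$ has the sign of $V$ at the upper end of $e$, and so do all $F_{e'}$ below $e$. Since $V=1$ at the root, every $F_e$ is positive.

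We next bound these numbers. We have $\lambda f_i^{q-1}\le1$ for every $i$, and $1\le L(T)F_e^{q-1}$ on the leg of the root. If $e$ enters a Steiner point $v$ and $e'$ leaves it, then

$$\lambda(F_e/\nu)^{q-1}\le V_v\le L(T)F_{e'}^{q-1}.$$

Also $L(T)=O(\nu)$ and the depth is at most $\nu$. It follows that every $F_e$, and $V_v$ at every Steiner point, lies in $[1/K,K]$.

The Hessian of $\Psi$ at $f$ is $(q-1)M$, where

$$M=\sum_eR_e\mathbf 1_e\mathbf 1_e^T,\qquad R_e=t_eF_e^{q-2}.$$

The legs alone show that the least eigenvalue of $M$ is at least $1/K$. Within distance $1/K$ of $f$, the derivatives of $\Psi$ up to order 4 are bounded by $K$. By the inverse function theorem, the same holds for $\Psi^*$ near $\mathbf 1$.

Put $H=M^{-1}$, so that $\nabla^2\Psi^*(\mathbf 1)=(p-1)H$. Euler's identity for homogeneous functions gives

$$\nabla I(\mathbf 1)=(p-1)f,\qquad\nabla^2I(\mathbf 1)=(p-2)\nabla^2\Psi^*(\mathbf 1).$$

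Taylor's theorem now yields (3.3).

Finally, let $e$ run from $w$ down to a Steiner point $v$. Let $M_v$ be the part of $M$ contributed by the edges below $v$, and restrict all vectors to the leaves below $v$. Then $M_vf=V_v\mathbf 1$ and $V_w=V_v+R_eF_e$. The Sherman–Morrison formula gives

$$(M_v+R_e\mathbf 1\mathbf 1^T)^{-1}=M_v^{-1}-\frac{R_e}{V_vV_w}ff^T.$$

The matrix $M_v$ has one diagonal block for each edge leaving $v$. Induction therefore proves (3.4), with $\kappa_e=F_e^{q-2}/(V_vV_w)$. □

For small $\alpha$, (3.3) provides a tame $G_{\min}$ such that $G_y(T)\in[G_{\min},1]$ for all good $T$ and all $y$.

### 3.3 Distinguishable labelings

**Lemma 3.3** *Given a good topology $T_0$, we can find in time $Z^{O(1)}$ disjoint sets $S_1,\dots,S_k$ of $m$ leaves each, and sets $\Lambda_c\supset S_c$ of at most $2m$ leaves, with the following properties. No $\Lambda_c\setminus S_c$ meets $S_1\cup\dots\cup S_k$. For an optimal network of $T_0$ and any distinct $i,j\in S_c$, some $u\in\Lambda_c\setminus S_c$ has $|h_{ui}-h_{uj}|\ge1/K$.*

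**Proof.** We first prove that the sets exist. Joining $e_i$, $e_j$ and the origin to $s(e_i+e_j)$ costs less than 2 when $s>0$ is a small constant. Pairing the regular points therefore gives $L(T_0)\le(1-2c_2)\nu$ for a constant $c_2>0$, provided that $C_0$ is large.

Take an optimal network. Delete the legs and all edges of length at least $c_2/\nu$, and call the resulting components of Steiner points *hubs*. A hub has diameter at most $c_2$. The edge entering it has length at least $\min(\lambda,c_2/\nu)$.

For any $x\in R^j$, pairing $e_i-x$ with $e_i-\mathbf 1/j$ and summing gives

$$\sum_{i=1}^j\|e_i-x\|_p\ge\frac{j-1}{1+j^{-1/p}}\ge j-2j^{1/q}.$$

So if a hub is adjacent to $j$ of the leaves $a_1,\dots,a_\nu$, their legs have total length at least $(1-c_2)j-2j^{1/q}$. Let $b$ be the number of hubs with $j\ge1$. By Hölder's inequality,

$$(1-2c_2)\nu\ge(1-c_2)\nu-2b^{1/p}\nu^{1/q}.$$

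Thus $b\ge(c_2/2)^p\nu\ge km$ for large $C_0$.

Choose $km$ of these hubs and one adjacent leaf from each. Let $S$ be the set of chosen leaves. For $i\in S$, let $e(i)$ be the edge entering its hub. A lowest Steiner point below $e(i)$ is adjacent to two leaves, and at most one of them is in $S$. So there is a leaf $u(i)\notin S$ below $e(i)$.

Distinct $i,j\in S$ have distinct hubs. After exchanging their roles if necessary, $j$ is not below $e(i)$. Then (3.4) gives $h_{u(i)i}-h_{u(i)j}\ge\kappa_{e(i)}t_{e(i)}\ge1/K$. Split $S$ into $k$ sets $S_c$ in increasing order of labels, and let $\Lambda_c=S_c\cup u(S_c)$.

For the algorithm, we recover the numbers $h_{ij}$ from the computable numbers $G_y(T_0)$. Substitute $y=y(\Lambda,x)$ in the expansion (3.3). The result is a polynomial in $x$ of degree at most $D$. The exponents $0$, $3^a$ and $3^a+3^b$ $(a\le b)$ are distinct, so its coefficients include

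$$\alpha(p-1)f_i\quad\text{and}\quad\alpha^2(p-1)(p-2)H_{ij}\qquad(i\ne j\text{ in }\Lambda).$$

By Lagrange interpolation, an error $K\alpha^3$ at $D+1$ points of the grid changes each coefficient by at most $(D+1)(2X)^DK\alpha^3$. Since $p\ne2$ and $(D+1)(2X)^D$ is tame, we have for every good $T$:

$$\begin{gathered}\text{the values }G_{y(\Lambda,x)}(T)\text{ at any }D+1\text{ grid points, known within }\eta^{p-1}\alpha^3,\\ \text{determine }h_{ij}\text{ within }K\alpha\text{ for all }i\neq j\text{ in }\Lambda.\end{gathered} \tag{3.5}$$

Choose $\alpha$ so that this error is less than one hundredth of the separation proved above. Try all $2^\nu$ sets $S$, and for each $c$ separately try the at most $(\nu+1)^m$ choices of $\Lambda_c\setminus S_c$. Accept when the computed separation is at least half of the proved one. Some choice is accepted, and its true separation exceeds ten times the error in (3.5). □

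## 4 Splitting the root

### 4.1 Penalty functions

For $G>0$ and $\beta>0$, define

$$\Theta(G,z)=\tfrac12\big(|G+z|^q+|G-z|^q\big)-G^q,\qquad\chi(G,\beta)=\max_z\big(\beta z-\Theta(G,z)/q\big).$$

Both functions are nonnegative. We show that linear combinations of the functions $\chi(\cdot,\beta)$ can test membership in a finite set. Extracting monomials from dilates of a nonpolynomial function is a standard device in approximation theory [13]. Here we need it with bounds on all the numbers involved.

**Lemma 4.1** *Let $M=n^2$, and let $\Delta,\vartheta\in(0,1)$ be tame. There are $Z^{O(1)}$ tame numbers $\beta_j$ and a tame $\bar u$ with the following property. For any $G_1,\dots,G_M\in[G_{\min},1]$ there are $u_j$ with $|u_j|\le\bar u/2$ such that, on $[G_{\min},1]$, the function $U(G)=\sum_ju_j\chi(G,\beta_j)$ satisfies*

$$U\ge-\vartheta,\qquad U(G_a)\le\vartheta\ \text{ for all }a,\qquad U(G)\ge2\ \text{ if }\min_a|G-G_a|\ge\Delta.$$

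*The $\beta_j$ and $\bar u$ do not depend on the $G_a$. All these numbers can be computed to any tame accuracy in time $Z^{O(1)}$, the $u_j$ from tame approximations of the $G_a$.*

**Proof.** Let $s=\min(p,q)\in(1,2)$, let $a=s-1$, and put

$$A(z)=\max_v\Big(zv-\frac{|1+v|^s+|1-v|^s}{2s}\Big).$$

Near $0$, the derivative $A'$ is the inverse of the odd function $S(v)=((1+v)^a-(1-v)^a)/2$.

This inverse is not a polynomial. Suppose that it equals a polynomial $Q$. Then $Q(S(v))=v$ on the complex plane slit along $(-\infty,-1]$ and $[1,\infty)$. Along the imaginary axis $|S(v)|\sim|v|^a\sin(\pi a/2)$, so $Q$ has degree $1/a$, and this integer is at least 2. As $v\uparrow1$ we have $2^{a-1}-S(v)\sim(1-v)^a/2$, so $1-Q$ has a zero of order $1/a$ at $2^{a-1}$. Thus $1-Q(z)$ is a multiple of $(2^{a-1}-z)^{1/a}$ and has a nonzero quadratic term. This is impossible, since $Q$ is odd.

Because $p$ is rational, $A'$ is an algebraic power series with rational coefficients. We use two classical facts about such series.

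- The coefficients satisfy a linear recurrence with polynomial coefficients [19, section 6.4]. Since the series is not a polynomial, its runs of zero coefficients have bounded length.
- By Eisenstein's theorem, there is an integer $C$ such that $C^l$ times the $l$th coefficient is an integer for all $l\ge1$. So a nonzero coefficient has absolute value at least $C^{-l}$.

We now relate $A$ to $\chi$.

*When $p>2$,* the substitution $z=Gv$ gives $\chi(G,\beta)=G^q(1/q+A(\beta G^{1-q}))$. Put $B=1/q+A$, $x=(G_{\min}/G)^{q-1}$ and $\rho=G^q$. Then

$$\rho B(tx)=\chi(G,tG_{\min}^{q-1}).$$

*When $p<2$,* Fenchel duality gives

$$\chi(G,\beta)-\frac{G^q}{q}=\min_v\Big(\frac{|v+\beta|^p+|v-\beta|^p}{2p}-Gv\Big)=-\beta^pA(G\beta^{1-p}).$$

Put $B(z)=2^qA(z/2)-A(z)$, $x=G$ and $\rho=1$. Then

$$\rho B(tx)=t^q\big(\chi(G,t^{1-q})-\chi(G,(t/2)^{1-q})\big).$$

In both cases $x\in[G_{\min},1]$, $\rho\in[G_{\min}^2,1]$, and $|dx/dG|\ge(s-1)G_{\min}$. There are exponents $l_0<\dots<l_{2M}=O(M)$ at which the Taylor coefficients of $B$ satisfy $|B_l|\ge2^{-O(M)}$. For each such $l$ and small $t>0$,

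$$\frac1{l!\,B_l\,t^l}\sum_{j=0}^l(-1)^{l-j}\binom ljB((j+1)tx)=x^l+O(2^{M^{O(1)}}t). \tag{4.1}$$

Let $x_a$ correspond to $G_a$. Let $\mathsf s$ be the Schur polynomial in $2M+1$ variables obtained by dividing $\det(z_i^{l_j})$ by the Vandermonde determinant $\det(z_i^{\,j})$. Define

$$P(x)=\mathsf s(x,x_1,x_1,\dots,x_M,x_M)\prod_{a=1}^M(x-x_a)^2.$$

Expand the determinant along its first row, and pass to the limit of repeated arguments. This shows that $P$ contains only the monomials $x^{l_0},\dots,x^{l_{2M}}$.

The polynomial $\mathsf s$ is nonzero and homogeneous of degree $O(M^2)$. Its coefficients are nonnegative integers with sum at most $(2M+1)^{O(M^2)}$, and the Jacobi–Trudi determinant computes $P$ in polynomial time [19, chapter 7]. Therefore $P\ge0$ on $[G_{\min},1]$ and $P(x_a)=0$. Moreover, for a tame $K$ independent of the $G_a$, we have $K\rho P\ge3$ whenever $\min_a|G-G_a|\ge\Delta$.

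Replace each monomial of $K\rho P$ using (4.1). Choose a tame $t$, independent of the $G_a$, that makes the total error at most $\vartheta$. The result is the required function $U$. □

### 4.2 The cost of the split

Apply Lemma 4.1 with $\Delta=\eta^{p-1}\alpha^3$ and $\vartheta=1/(10|Y|)$. Suppose that numbers $u_{yj}$ with $|u_{yj}|\le\bar u/2$ are given, and put

$$w_{yj}=\omega(\bar u+u_{yj}),\qquad\gamma=(1-2^{-q})^{1/q}.$$

Replace each coordinate $y$ by several copies. For every $j$ there are two copies $(y,j,\pm)$ of weight $w_{yj}/2$, and there is one copy of weight $1-\sum_jw_{yj}$. The last weight is positive for small $\omega$. In a copy of weight $w$, multiply primal vectors by $w^{1/p}$ and dual vectors by $w^{1/q}$. Also add a coordinate $*$ in which all these vectors vanish. Norms and inner products are preserved, so every $L(T)$ is unchanged. We keep the names $a_i$ and $g(T)$.

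Define a vector $b$ by

$$b_*=1,\qquad b_{y,j,\pm}=\pm(w_{yj}/2)^{1/p}\gamma^{1-q}\beta_j,$$

with all other entries zero. For small $\omega$ we have $\|b\|_p\le2$. The *split instance* has the $\nu+2$ regular points

$$a_0+\delta b,\quad a_0-\delta b,\quad a_1,\dots,a_\nu.$$

**Lemma 4.2** *Let $\kappa=2\gamma^{1-q}\delta\omega$. For suitable tame $\omega$ and $\delta$, independent of the $u_{yj}$, the SMT length of the split instance is within $\kappa/10$ of*

$$\min_{T\text{ good}}\Big(L(T)+2\gamma\delta+\kappa\sum_{y,j}(\bar u+u_{yj})\chi(G_y(T),\beta_j)\Big). \tag{4.2}$$

**Proof.** We first find the form of an optimal topology. An optimal network has length at most $L^*+4\delta$. Delete the leg of one of the two new points, suppress its Steiner point, and move the other new point to $a_0$. This gives a network for the base instance whose length is at most $L^*+6\delta$ minus the length of the deleted leg. So both new legs have length at most $6\delta$.

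If the two legs ended at different Steiner points, this base network would have a leg of length at most $8\delta$. For $\delta<\lambda/100$ that contradicts (3.2). Hence the optimal topology has the form $T^+$, obtained from a base topology $T$ by replacing the root with a Steiner point adjacent to both new points. Since $L(T)\le L^*+6\delta$, the topology $T$ is good.

For good $T$, write $g=g(T)$ and define

$$\varphi=\max\{2\langle z,b\rangle:\ \|g/2\pm z\|_q\le1\}=\min_x\big(\|x+b\|_p+\|x-b\|_p-\langle g,x\rangle\big).$$

The two expressions are equal by Fenchel duality. A minimizer satisfies $\|x\|_p\le2\|b\|_p\le4$.

Extend an optimal dual solution of $T$ by putting $g/2\mp z$ on the leg directed out of $a_0\pm\delta b$. This gives the lower bound in (4.3) below. For the upper bound, take an optimal network of $T$, place the new Steiner point at $a_0+\delta x$, and use (2.1) and (3.2). Thus

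$$L(T)+\delta\varphi\le L(T^+)\le L(T)+\delta\varphi+K\delta^r. \tag{4.3}$$

It remains to evaluate $\varphi$. Write $z_{y,j,\pm}=\pm(w_{yj}/2)^{1/q}\zeta_{y,j,\pm}$ and

$$E=\sum_{y,j,\pm}\tfrac12w_{yj}\,\Theta(G_y(T),\zeta_{y,j,\pm}).$$

Average the $q$th powers of the two constraints on $z$. Since $\|g\|_q=1$, convexity gives $|z_*|^q+E\le\gamma^q$. By concavity, $z_*\le\gamma-\gamma^{1-q}E/q$. Therefore

$$\langle z,b\rangle\le\gamma+\gamma^{1-q}\sum_{y,j}w_{yj}\,\chi(G_y(T),\beta_j).$$

Conversely, let both $\zeta_{y,j,\pm}$ be the maximizer in the definition of $\chi(G_y(T),\beta_j)$. Then $E\le K\omega$. Let $z_*=(\gamma^q-E)^{1/q}$, and let the remaining entries of $z$ vanish. Exchanging the copies $+$ and $-$ shows that the two norms $\|g/2\pm z\|_q$ agree, so both equal 1. This $z$ attains the last bound up to $O(E^2)$.

Hence $L(T^+)$ differs from the expression in (4.2) by at most $K\delta\omega^2+K\delta^r$. Choose first $\omega$ and then $\delta$ so that this is at most $\kappa/10$. □

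## 5 Complexity when $p\neq2$

**Theorem 5.1** *Let $p\in(1,\infty)$ be rational and $p\ne2$. There is a deterministic algorithm that takes a graph on $n\ge16$ vertices and an integer $k\ge2$, and constructs*

$$N=O(k\log n/\log\log n)$$

*rational points and rational numbers $\ell_1<\ell_2$, such that $\mathrm{SMT}\le\ell_1$ if the graph has a $k$-clique and $\mathrm{SMT}\ge\ell_2$ otherwise. Its running time, and hence the dimension and the length of the numbers, is at most $(2^Nn)^{O(1)}$.*

**Proof.** We may assume that the graph has an edge. Write the expression in (4.2) as $W(T)+\kappa\Pi(T)$, where

$$W(T)=L(T)+2\gamma\delta+\kappa\bar u\sum_{y,j}\chi(G_y(T),\beta_j),$$

$$\Pi(T)=\sum_yU_y(G_y(T)),\qquad U_y=\sum_ju_{yj}\chi(\cdot,\beta_j).$$

The function $W$ does not depend on the $u_{yj}$. It is invariant under relabeling of $a_1,\dots,a_\nu$. We take $\omega$ small enough that $0\le W(T)-L(T)\le3\delta$.

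*The construction.* Enumerate the $2^{O(\nu)}$ unlabeled rooted topologies and compute their lengths within $\lambda/100$. Keep those whose computed length is within $\lambda/8$ of the smallest. They are all good, and they include every minimizer of $W$ up to relabeling. Among them find $T_0$ with

$$W_0:=W(T_0)\le\min_{T\text{ good}}W(T)+\kappa/10.$$

Apply Lemma 3.3 to $T_0$. Let $\sigma=(\sigma_1,\dots,\sigma_k)$, where $\sigma_c$ is a permutation of $S_c$. Let $T^\sigma$ be $T_0$ with each label $i\in S_c$ moved to the leaf $\sigma_c(i)$. By symmetry, $W(T^\sigma)=W_0$, and $T^\sigma$ has an optimal network with the same edge lengths as that of $T_0$. For each $c$, represent the vertices of the graph by distinct permutations of $S_c$. This is possible because $m!\ge n$.

For $c<c'$, list $\Lambda_c\cup\Lambda_{c'}$ in a fixed order as $\Lambda$, and let $Y_{cc'}$ consist of the $X$ vectors $y(\Lambda,x)$. These sets are disjoint, because the supports differ. For $y\in Y_{cc'}$, Lemma 3.2 shows that $G_y(T^\sigma)$ depends only on $(\sigma_c,\sigma_{c'})$. Call this value *allowed* if the two permutations represent adjacent vertices.

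There are at most $n^2$ allowed values for each such $y$. Let $U_y$ be the function that Lemma 4.1 gives for them. For all other $y$, let $u_{yj}=0$. This defines the split instance, with $N=\nu+2$.

*Suppose that there is a $k$-clique.* Let $\sigma$ represent it. Then $\Pi(T^\sigma)\le1/10$, and Lemma 4.2 gives $\mathrm{SMT}\le W_0+\kappa/5$.

*Suppose that $\mathrm{SMT}\le W_0+\kappa$.* By Lemma 4.2 and the choice of $T_0$, some good $T$ has $\Pi(T)\le1.2$. Since every $U_y\ge-\vartheta$, every $U_y(G_y(T))$ is less than 2. So for every $y\in Y_{cc'}$, the number $G_y(T)$ is within $\Delta$ of an allowed value.

The adjacent pair that supplies this value may vary with $y$. But $X>n^2D$, so a single pair $(\sigma_c,\sigma_{c'})$ supplies it at $D+1$ grid points. The interpolation in (3.5) then shows that the numbers $h_{ij}$ of $T$ and of $T^\sigma$ agree on $\Lambda_c\cup\Lambda_{c'}$, within twice the error in (3.5).

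On $\Lambda_c$, the numbers $h_{ij}$ of $T^\sigma$ depend only on $\sigma_c$. Two different permutations send some label to two different leaves of $S_c$. By Lemma 3.3 and the choice of $\alpha$ in its proof, they give values of some $h_{ij}$ that differ by more than ten times the error in (3.5). Hence the permutation $\sigma_c$ obtained above is the same for all pairs of indices containing $c$. The permutations $\sigma_1,\dots,\sigma_k$ therefore represent pairwise adjacent vertices, which form a $k$-clique.

Finally, round the regular points with total displacement at most $\kappa/10$. Take rational numbers $\ell_1$ and $\ell_2$ within $\kappa/20$ of $W_0+0.4\kappa$ and $W_0+0.8\kappa$. Every number is needed only to tame accuracy, so the running time is $Z^{O(1)}$. □

The last step is a familiar way of obtaining fixed-parameter tractability from a saving in the exponent (compare [4]).

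**Corollary 5.1** *Let $p\in(1,\infty)$ be rational and $p\ne2$. If (1.1), with the dimension and the accuracy part of the input, can be solved in time (1.2), then FPT = W[1].*

**Proof.** Solve the instance of Theorem 5.1 with $\epsilon=(\ell_2-\ell_1)/3$. This decides $k$-Clique in time $N^{N/s(N)}(2^Nn)^{O(1)}$. For $n$ above a computable function of $k$, we have

$$N\le\log_2n,\qquad N\log N=O(k\log n),\qquad s(N)\ge k.$$

The time is then $n^{O(1)}$, with an exponent independent of $k$. Smaller graphs are handled by brute force in time bounded by a function of $k$. Since $k$-Clique is W[1]-complete [6], the claim follows. □

## 6 The Euclidean case

For $p=2$ the quadratic term in (3.3) vanishes, and an instance is determined by its Gram matrix $Q$. We therefore use a different construction, based on a tree that can be analyzed exactly.

### 6.1 Eliminating the Steiner points

Let $N=2^h+1$, and root each topology at a regular point $o$. Let $v'$ and $v''$ denote the children of a Steiner point $v$, and let $\top$ be the neighbor of $o$. Given numbers $\mu_v\in[-1,1]$, let $m_v$ be the regular point itself at a leaf, and otherwise let

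$$m_v=\tfrac12(1+\mu_v)m_{v'}+\tfrac12(1-\mu_v)m_{v''}.$$

Define

$$\Phi_T(\mu;Q)=\|m_\top-o\|+\sum_v\tfrac12\sqrt{3+\mu_v^2}\;\|m_{v'}-m_{v''}\|. \tag{6.1}$$

Put $c=\sqrt3/(2\sqrt2-1)<1$. Let $Q_0$ describe $2^h$ orthonormal points and a root orthogonal to them, with $\|o\|=2^{-h/2}\sqrt{1-c^2}/c$. Call $T$ *perfect* if the tree below $\top$ is a complete binary tree of height $h$.

Such trees on a simplex were studied by Chung and Gilbert [5]; see also [9], which contains the Euclidean form of the orthant argument in Lemma 3.1. The elimination used below is the usual one for quadratic forms on trees [8, 18].

**Lemma 6.1** *There is a neighborhood of $Q_0$ of radius $N^{-O(1)}$ in which every optimal topology is perfect. In this neighborhood, for perfect $T$, the function $\Phi_T(\cdot\,;Q)$ has a unique minimizer and its minimum is $L(T)$. The minimizer lies in a fixed ball about $0$ on which the Hessian has least eigenvalue at least $N^{-O(1)}$. The derivatives of $L(T)$ with respect to $Q$, up to order 3, are at most $N^{O(1)}$.*

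**Proof.** Give the edge above each vertex $v$ a weight $t_v>0$. Put $R_v=0$ at the leaves, and define recursively

$$\rho_v=R_v+t_v,\quad\Sigma_v=\rho_{v'}+\rho_{v''},\quad\mu_v=\frac{\rho_{v''}-\rho_{v'}}{\Sigma_v},\quad R_v=\frac{(1-\mu_v^2)\Sigma_v}{4}.$$

Then

$$\frac{\|x-m_{v'}\|^2}{\rho_{v'}}+\frac{\|x-m_{v''}\|^2}{\rho_{v''}}=\frac{\|x-m_v\|^2}{R_v}+\frac{\|m_{v'}-m_{v''}\|^2}{\Sigma_v}.$$

Minimizing over the Steiner points from the leaves upward, we obtain

$$\min\sum_e\frac{\|v_e\|^2}{t_e}=\frac{\|m_\top-o\|^2}{\rho_\top}+\sum_v\frac{\|m_{v'}-m_{v''}\|^2}{\Sigma_v},\qquad\sum_et_e=\rho_\top+\sum_v\frac{3+\mu_v^2}4\Sigma_v.$$

The mean of these two quantities is at least $\Phi_T(\mu;Q)$. Letting the weights tend to the edge lengths of an optimal network gives $L(T)\ge\min_\mu\Phi_T$.

Conversely, given $\mu$, choose $\rho_\top=\|m_\top-o\|$ and $\Sigma_v=2\|m_{v'}-m_{v''}\|/\sqrt{3+\mu_v^2}$. Both quantities then equal $\Phi_T(\mu;Q)$. By the Cauchy–Schwarz inequality, $L(T)\le\Phi_T(\mu;Q)$, provided that the resulting weights are positive.

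For perfect $T$ at $(\mu,Q)=(0,Q_0)$, a Steiner point of height $l$ has $R_v=2^{-l/2}/\sqrt3$, and every vertex of height $l$ has $\rho_v\ge2^{-l/2}\sqrt{2/3}$. So the weights are positive in a neighborhood of radius $N^{-O(1)}$.

Now let $Q=Q_0$, and let $T$ be arbitrary. At a Steiner point $v$, write $\|m_{v'}\|=s(1-x)$, $\|m_{v''}\|=s(1+x)$ and $\mu=\mu_v$. Here $s\ge N^{-1/2}$. By orthogonality,

$$\|m_v\|=\frac s{\sqrt2}\sqrt{(1-\mu x)^2+(\mu-x)^2}\ge\frac s{\sqrt2}\Big(1-\mu x+\frac{(\mu-x)^2}6\Big),$$

$$\tfrac12\sqrt{3+\mu^2}\,\|m_{v'}-m_{v''}\|=\frac s{\sqrt2}\sqrt{(3+\mu^2)(1+x^2)}\ge\frac s{\sqrt2}(\sqrt3+|\mu x|).$$

Since $\sqrt3+c=2\sqrt2\,c$ and $c<1$, the term of $v$ in (6.1) is at least

$$c\big(\|m_{v'}\|+\|m_{v''}\|-\|m_v\|\big)+\Omega(s)(\mu^2+x^2).$$

Also $\|m_\top-o\|\ge c\|m_\top\|+\sqrt{1-c^2}\,\|o\|$. Summing gives

$$\Phi_T(\mu;Q_0)\ge c\,2^h+\sqrt{1-c^2}\,\|o\|+\Omega(N^{-1/2})\sum_v(\mu_v^2+x_v^2), \tag{6.2}$$

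with equality when $T$ is perfect and $\mu=0$.

If $T$ is not perfect, some vertex has two complete subtrees of different heights. Then either some $|\mu_v|\ge N^{-2}$, or $|x_v|=\Omega(1)$ at that vertex. So the imperfect topologies lose at least $N^{-O(1)}$. For perfect $T$, (6.2) shows that $\mu=0$ is the unique minimizer and gives the bound on the Hessian there.

Near $Q_0$, every norm in (6.1) is $\Omega(N^{-1/2})$. So the derivatives of $\Phi_T$ of any fixed order are $N^{O(1)}$. The remaining claims follow from (6.2) and the implicit function theorem. □

Let two leaves have their lowest common ancestor at height $l$. Differentiate (6.1) at $(0,Q_0)$ with respect to their inner product. The derivative is $-\gamma_l$, where

$$\gamma_l=\sqrt3\Big(8^{-l/2}-\sum_{l<j\le h}8^{-j/2}\Big)-c\,8^{-h/2}.$$

With $\gamma_{h+1}=0$, we have

$$\gamma_l-\gamma_{l+1}\ge N^{-O(1)},\qquad l=1,\dots,h. \tag{6.3}$$

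### 6.2 A reduction from Subset Sum

**Theorem 6.1** *An instance of Subset Sum with $n$ integers can be decided by solving $2^{O(\sqrt n\log n)}$ instances of (1.1) with $p=2$. Each is constructed in polynomial time and has $N=O(n/\log n)$ regular points in $R^N$. In particular, the bound (1.2) for $p=2$ would solve Subset Sum in $2^{o(n)}$ times a polynomial in its input length.*

**Proof.** Pad the input with zeros and divide it into $g=O(n/\log n)$ blocks of $\lfloor\frac12\log_2n\rfloor$ integers, where $g$ is a power of 2. A *type* is a subset of the positions in a block, so there are at most $\sqrt n$ types. Guess how many blocks use each type in a solution. There are at most $(g+1)^{\sqrt n}$ guesses, and we build one instance for each.

Take $2^h=8g$ leaves, and divide them into $4g$ pairs. Of these pairs, $2g$ are *anchors* and $2g$ are *items*. Each block has a left item $i$ and a right item $\bar i$. For a pair $P=\{u,u'\}$, put $s_P=e_u+e_{u'}$ and $d_P=e_u-e_{u'}$.

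Call a perfect topology *admissible* if:

- the two leaves of every pair are siblings;
- every vertex of height 2 lies above one anchor and one item;
- the anchors have a fixed reference arrangement, up to an automorphism of the tree.

An admissible topology is thus a bijection $\pi$ from items to anchors. Give types to the $g$ anchors in each half of the reference arrangement, with the guessed multiplicities. Let $w(i,a)$ be the sum that the type of anchor $a$ selects from the block of item $i$. For the first block, subtract the target.

Let $S$ be the sum of the absolute values of all input numbers, including the target, and let $A=S^2+1$. In this proof, $K$ denotes a bound whose logarithm is polynomial in the input length. For vectors $x,y$, write $x\odot y=xy^T+yx^T$. We perturb $Q_0$ in four steps.

*Step 1: forcing the pairs.* Add $\eta_1$ to the inner product within every pair, where $\eta_1=N^{-O(1)}$ is small. By (6.3) and Lemma 6.1, the perfect topologies in which all pairs are siblings beat all others by $\eta_1N^{-O(1)}$. They are tied, and their minimizer is $\mu=0$, by symmetry and uniqueness. From now on $\gamma_l$ refers to the derivatives at this new matrix. They still satisfy (6.3). For pairs $P\ne P'$, let $\gamma(P,P')$ be the value $\gamma_l$ at their lowest common ancestor.

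*Step 2: coupling the items.* For a left item $i$ and a right item $j$, let $C_{ij}=2A-1$ if $j=\bar i$, and $C_{ij}=-1$ otherwise. Add

$$\xi\sum_{i,j} C_{ij}\,d_i\odot d_j,\qquad \xi\le\eta_1/K.$$

In a term of (6.1) above item $i$, the coefficients of its two leaves differ by a multiple of $\mu_i$. The term of item $i$ itself is unchanged. So this step changes $\Phi_T$ only by terms of order at least 2 in the variables $\mu_i$ of the items. For the topologies that survived Step 1, it changes neither the minimizer, nor the minimum, nor the $\gamma_l$.

*Step 3: forcing admissibility.* Add $\eta_2$ to the inner product of every item leaf with every anchor leaf. To first order, the length changes by

$$-\eta_2\sum_l(\gamma_l-\gamma_{l+1})\sum_{v\text{ of height }l}(\text{item leaves below }v)(\text{anchor leaves below }v).$$

Among the surviving topologies, this is smallest exactly when every vertex of height 2 has one item and one anchor below it.

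Also add $\eta_2N^{-C}\gamma^{\rm ref}(a,a')$ to the inner products between the leaves of distinct anchors $a,a'$. Here $\gamma^{\rm ref}$ is taken in the reference arrangement, and $C$ is a large constant. Once the condition at height 2 holds, the values $\gamma(a,a')$ are a rearrangement of the values $\gamma^{\rm ref}(a,a')$. The sum of their products is largest exactly when they all agree.

By (6.3), for small $\eta_2$ the admissible topologies beat all others by $\eta_2N^{-O(1)}$. They are exactly tied. Indeed, exchanging the two leaves of every item at once is a symmetry, so the minimizer has $\mu_i=0$ for all items. At such points Step 2 has no effect, and the rest of the matrix is invariant under permutations of the items. Call the common length $L_1$.

*Step 4: entering the numbers.* Add

$$\zeta\sum_{i,a}B_{ia}\,d_i\odot s_a+\zeta^2\sum_{i,a}E_{ia}\,s_i\odot s_a,$$

where $i$ runs over items and $a$ over anchors. For an admissible topology, put

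$$w_i=-4\sum_aB_{ia}\gamma(i,a),\qquad u_i=-4\sum_aE_{ia}\gamma(i,a).$$

Consider the matrix of the values $\gamma(i,a)$, indexed by the position $\pi(i)$ and by $a$. It is a sum of block diagonal matrices of ones with weights $\gamma_l-\gamma_{l+1}$, $l\ge2$, and the term $l=2$ is a multiple of the identity. By (6.3), its inverse has norm $N^{O(1)}$. We can therefore choose $B$ and $E$ so that $w_i=w(i,\pi(i))$ and $u_i$ is any prescribed function of $(i,\pi(i))$.

We now expand the length in $\zeta$. Suppose first that $\eta_2=0$. After Step 1, the Hessian in the variables of the items is $2\theta$ times the identity, for some $\theta\ge N^{-O(1)}$. It has no entries linking these variables to the others. Both facts follow from symmetry, since one may exchange the leaves of a single pair and the automorphisms are transitive on pairs. Differentiating (6.1), we find that the second-order terms of $\Phi_T$ involving $\zeta$ or these variables are

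$$\theta\sum_i\mu_i^2-4\xi\sum_{i,j}C_{ij}\gamma(i,j)\mu_i\mu_j+\zeta\sum_iw_i\mu_i+\zeta^2\sum_iu_i.$$

Minimizing over the $\mu_i$ gives the coefficient of $\zeta^2$ in $L(T)$. By Lemma 6.1, restoring $\eta_2$ changes this coefficient by at most $K\eta_2$. There is no term linear in $\zeta$, because exchanging the leaves of all items changes the sign of $\zeta$. Hence

$$L(T)=L_1+\zeta^2\Big(\sum_i\big(u_i-\tfrac{w_i^2}{4\theta}\big)-\frac\xi{\theta^2}\sum_{i,j}C_{ij}\gamma(i,j)w_iw_j+O\big(K(\xi^2+\eta_2+\zeta)\big)\Big).$$

Prescribe

$$u_i=\frac{w_i^2}{4\theta}+\frac{\xi\gamma_h}{\theta^2}\big(Aw_i^2+A'\,[\,i\text{ lies in the wrong half}\,]\big),$$

where $A'\le K$ is large. Choose $\xi$, $\eta_2$ and $\zeta$ small, in this order, each with polynomially many bits. The optimal topology remains admissible. With $\kappa=\zeta^2\xi\gamma_h/\theta^2$, we obtain $|L(T)-L_1-\kappa F(\pi)|\le\kappa/10$ for a function $F$ with the following properties. If some item lies in the wrong half, then $F(\pi)\ge1$, by the choice of $A'$. Otherwise $\gamma(i,j)=\gamma_h$ for every left item $i$ and right item $j$, and

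$$F(\pi)=A\sum_{i\text{ left}}(w_i-w_{\bar i})^2+\Big(\sum_{i\text{ left}}w_i\Big)\Big(\sum_{i\text{ left}}w_{\bar i}\Big).$$

This integer is 0 when $w_i=w_{\bar i}$ for all $i$ and $\sum_{i\text{ left}}w_i=0$. In every other case it is at least 1.

Thus $\mathrm{SMT}\le L_1+\kappa/10$ for a correct guess, and $\mathrm{SMT}\ge L_1+9\kappa/10$ for every guess if there is no solution. The number $L_1$ is computed from one convex program, and $\theta$ and the $\gamma_l$ from (6.1). The Gram matrix has least eigenvalue $\Omega(1/N)$, so a rounded Cholesky factorization gives rational points in $R^N$ to the required accuracy.

The last claim follows from $N\log N=O(n)$. □

## 7 Conclusions

For rational $p\in(1,\infty)$, we have shown that the order $N\log N$ in the exponent of topology enumeration is conditionally optimal when the dimension and the accuracy are part of the input. The condition is FPT $\ne$ W[1] for $p\ne2$. For $p=2$ it is the absence of a subexponential algorithm for Subset Sum. Under these conditions, no algorithm for (1.1) matches the factor $3^N$ that is available in graphs.

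The results do not determine the constant in the exponent. They do not cover fixed dimension, fixed relative error, irrational $p$, or $p\in\{1,\infty\}$. For $p\ne2$ it remains open whether a similar bound holds in dimension polynomial in $N$. For $p=2$ it remains open whether the assumption FPT $\ne$ W[1] suffices.
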